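# THE LIMITS OF SPATIAL ADAPTION FOR ITÔ PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L_p$-reconstruction, $1\le p<\infty$, and integration of an Itô integral $Y=\int\alpha\,dW$ from finitely many exact, sequential observations of one realization. The coefficient $\alpha$ is unknown, is bounded away from zero and infinity, has modulus of continuity $O(\omega)$, and may depend on the past in any way. We show that a single sequence of methods can be asymptotically optimal for reconstructing all such processes if and only if $\int_{\exp(-x)}^{1/x}\omega(u)\,du/u\to0$ as $x\to\infty$. In that case two stages suffice, and we find the asymptotic constant. For integration no sequence of methods is order optimal for all such processes, even if $\alpha$ is Lipschitz continuous.

## 1. Introduction

Let $Y(t)$, $t\in[0,1]$, be a random function, and suppose that one realization may be observed at $n$ points. The points may be visited in any order, and each may depend on the values seen so far. We consider two tasks:

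(a) *reconstruction*, where the whole path is to be predicted,

(b) *integration*, where $\int_0^1Y(t)\,dt$ is to be predicted.

The best design depends on the law of $Y$, which is rarely known. Müller-Gronbach and Ritter (1998) showed that this ignorance is asymptotically harmless for a class of Gaussian processes that behave near $t$ like $\alpha(t)$ times a Brownian motion. They estimate the deterministic function $\alpha$ from a small pilot sample and place the remaining points accordingly. For both tasks their method is asymptotically as good as the best method that knows the law of $Y$.

In this paper we determine how far this property extends when the local Hölder constant $\alpha$ is *random*. Our model is
$$Y(t)=\int_0^t\alpha(s)\,dW(s),\tag{1}$$
where $\alpha$ is adapted, is bounded away from zero and infinity, and has modulus of continuity $O(\omega)$. We assume neither a Markov property nor independence of $\alpha$ and $W$.

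The upper bound for reconstruction carries over easily. The difficulty lies in the lower bound. If $\alpha$ depends on the path, then a late value of $Y$ may carry information about the distant past, and a sequential design may search for such values.

We prove that a universally optimal sequence of reconstruction methods exists if and only if
$$\lim_{x\to\infty}\int_{\exp(-x)}^{1/x}\frac{\omega(u)}{u}\,du=0.$$
This condition is slightly weaker than the Dini condition. For $\omega(u)=(\ln(1/u))^{-\gamma}$ it holds exactly when $\gamma>1$. For $1/2<\gamma\le1$ we construct processes for which adaption improves the *order* of convergence, whereas in the Gaussian model it improves only the constant. For integration, universal optimality fails by a power of $n$ already for Lipschitz continuous $\alpha$.

We briefly describe earlier work. Asymptotically optimal designs for Gaussian processes with known law are found in Sacks and Ylvisaker (1966), Speckman (1979), and Su and Cambanis (1993); see Ritter (2000). For Gaussian processes the conditional laws given adaptive observations are again Gaussian, see Traub, Wasilkowski, and Woźniakowski (1988). Hofmann, Müller-Gronbach, and Ritter (2001) and Müller-Gronbach (2004) obtain sharp constants for stochastic differential equations. Their methods observe the driving Brownian motion, so that Gaussian conditioning is still available. Fukasawa (2011) proves sharp lower bounds for the discretization of stochastic integrals along stopping times. We know of no earlier lower bound for arbitrary sequential observation of a general process (1).

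For one fixed time the law of (1) has been studied intensively. It may be singular although $\alpha$ is continuous, see Fabes and Kenig (1981). Criteria for a density are given by Fournier and Printems (2010) and Bally and Caramellino (2017). For the related elliptic measure the threshold is the square Dini condition, see Fabes, Jerison, and Kenig (1984). In our problem the square Dini condition suffices for nonadaptive designs, but not for adaptive ones.

Section 2 contains the assumptions, and Section 3 the two-stage method. The results are stated in Section 4 and proved in Sections 5 and 6.

## 2. Smoothness Assumptions

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ with $\omega(0)=0$ and $\omega(1)>0$. Let $W$ be a Brownian motion with respect to any filtration $(\mathcal F_t)$ that satisfies the usual conditions. By $\mathcal Y(\omega)$ we denote the class of all processes (1) where $\alpha$ is positive and adapted and

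(A) $\ a\le\alpha^2(t)\le b$,

(B) $\ |\alpha^2(s)-\alpha^2(t)|\le L\cdot\omega(|s-t|)$

for all $s,t\in[0,1]$. The constants $a,b,L>0$ may depend on the process. We use two conditions on the modulus:

(C) $\ \displaystyle\lim_{x\to\infty}\int_{\exp(-x)}^{1/x}\omega(u)\,du/u=0$,

(D) $\ \displaystyle\int_0^1\omega^2(u)\,du/u<\infty$.

Put
$$h_0=1,\qquad h_{m+1}=\exp(-1/h_m),\qquad \theta_m=\int_{h_{m+1}}^{h_m}\omega(u)\,du/u.$$
Then (C) is equivalent to $\theta_m\to0$, while the Dini condition means $\sum\theta_m<\infty$. The modulus $\sum_{m\ge1}(h_m/m)\min(1,u/h_{m+1})$ separates the two conditions.

The integral in (C) is at least $(x-\ln x)\,\omega(e^{-x})$. Hence (C) implies
$$\omega(u)\le1/\ln(1/u)\quad\text{for small }u,\tag{2}$$
and therefore (D).

## 3. The Two-Stage Method

A *design* $\chi$ with $n$ points consists of a point $t_1\in[0,1]$ and Borel mappings $\chi_i:\mathbb R^{i-1}\to[0,1]$, $2\le i\le n$. It yields the data $\chi(Y)=(y_1,\dots,y_n)$, where
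$$y_i=Y(t_i),\qquad t_i=\chi_i(y_1,\dots,y_{i-1}).$$
The design is *nonadaptive* if the $\chi_i$ are constant. A *method* has the form $\widehat Y_n=\phi(\chi(Y))$, where $\phi$ is a Borel mapping into $C([0,1])$ for reconstruction and into $\mathbb R$ for integration. The respective errors are
$$e_p(\widehat Y_n,Y)=\big(E\|Y-\widehat Y_n\|_p^p\big)^{1/p},\qquad e_{\rm Int}(\widehat Y_n,Y)=\Big(E\Big(\int_0^1Y(t)\,dt-\widehat Y_n\Big)^2\Big)^{1/2}.$$
Their infima over all methods with $n$ points are denoted by $e_p(n,Y)$ and $e_{\rm Int}(n,Y)$. These minimal errors allow full knowledge of the law of $Y$. We write $a_n\approx b_n$ if $a_n/b_n\to1$. Reconstruction methods $\widehat Y_n$ are *asymptotically optimal* for $Y$ if $e_p(\widehat Y_n,Y)\approx e_p(n,Y)$.

Throughout, $1\le p<\infty$ is fixed, $\xi$ is a standard normal variable, and
$$\lambda=\frac{2p}{p+2},\qquad \kappa=E|\xi|^p\cdot\int_0^1(u(1-u))^{p/2}\,du.$$
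We put $\|f\|_\lambda=(\int_0^1|f|^\lambda)^{1/\lambda}$ also for $\lambda<1$.

The following method $\widehat Y_n^*$ is a variant of that of Müller-Gronbach and Ritter (1998). Let $k=\lfloor n^{1/3}\rfloor$ and $I_j=[(j-1)/k,j/k]$. In the first stage we observe $Y(i/k^2)$ for $i=1,\dots,k^2$. Let $\widehat\alpha_j^2$ be $k$ times the sum of the $k$ squared increments in $I_j$. In the second stage we divide each of the $k$ gaps in $I_j$ into
$$r_j=1+\Big\lfloor\frac{(n-k^2)\,\widehat\alpha_j^\lambda}{k\sum_{i=1}^k\widehat\alpha_i^\lambda}\Big\rfloor$$
equal parts, where $0/0=0$. This uses at most $n$ points in total. Finally we interpolate all values, including $Y(0)=0$, piecewise linearly. The method depends only on $n$ and $p$.

## 4. Results and Remarks

**Theorem 1.** *Assume (C), and let $Y\in\mathcal Y(\omega)$. Then*
$$n^{1/2}\,\|Y-\widehat Y_n^*\|_p\to\kappa^{1/p}\,\|\alpha\|_\lambda\quad\text{in }p\text{-th mean}.\tag{3}$$
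*For every sequence of methods $\widehat Y_n$ and every $\eta>0$,*
$$\lim_{n\to\infty}P\big(n^{1/2}\,\|Y-\widehat Y_n\|_p\le\kappa^{1/p}\,\|\alpha\|_\lambda-\eta\big)=0.\tag{4}$$
*Consequently*
$$e_p(\widehat Y_n^*,Y)\approx e_p(n,Y)\approx\big(\kappa\,E\|\alpha\|_\lambda^p\big)^{1/p}\cdot n^{-1/2}.$$
*For nonadaptive methods, (4) holds already under (D).*

**Remark 1.** Under (C), the bound (4) and convergence in probability in (3) extend to $Y(t)=\int_0^t\mu\,ds+\int_0^t\alpha\,dW$. Here $\mu$ is progressively measurable with $\int_0^1\mu^2<\infty$ a.s., and $\alpha$ is positive and adapted and satisfies (B) with a finite *random* $L$.

Indeed, freeze $\alpha$ and switch off $\mu$ as soon as $\alpha^2$, $\alpha^{-2}$, $\int_0^t\mu^2$, or the best constant in (B) on $[0,t]$ exceeds $R$. If this happens at time zero, take $\alpha=1$. By Girsanov's theorem the new process belongs to $\mathcal Y(\omega)$ under an equivalent measure. It agrees with $Y$ with probability tending to one as $R\to\infty$. In particular, every positive adapted $\alpha$ with Hölder continuous paths is covered.

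Our examples are indexed by *keys* $\zeta\in\{0,1\}^{\mathbb N}$, and "almost every" refers to fair coin tossing. For large $n$ put
$$\Lambda(n)=\int_{\exp(-n^{1/8})}^{n^{-2}}\omega(u)\,du/u.$$

**Theorem 2.** *There is a constant $C$, depending only on $p$, with the following property. For every modulus $\omega$ and every $\Gamma\ge1$ there are processes $Y_\zeta\in\mathcal Y(\omega)$ with $1/2\le\alpha^2\le3/2$ such that:*

(i) *For every key and all sufficiently large powers of two $n$,*
$$e_p(4n,Y_\zeta)\le C\cdot\big(n\,(1+\Gamma\Lambda(n))\big)^{-1/2}.$$

(ii) *For every sequence of methods and every infinite set $\mathcal N\subset\mathbb N$, almost every key satisfies*
$$\limsup_{n\in\mathcal N}\ n^{1/2}\,e_p(\widehat Y_n,Y_\zeta)\ge1/C.$$

**Corollary 1.** *There is a sequence of reconstruction methods that is asymptotically optimal for every $Y\in\mathcal Y(\omega)$ if and only if (C) holds. If (C) fails, then every sequence of methods satisfies*
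$$\sup_{Y\in\mathcal Y(\omega)}\ \limsup_{n\to\infty}\ \frac{e_p(\widehat Y_n,Y)}{e_p(n,Y)}=\infty.$$

*Proof.* Sufficiency is contained in Theorem 1. Given a large $x$, let $n$ be the largest power of two with $n^2\le x$, and let $n'$ be the smallest power of two with $n'\ge x^8$. The integral in (C) is at most $\Lambda(n)+\Lambda(n')$. Thus, if (C) fails, then $\Lambda(n)\ge\delta>0$ for infinitely many powers of two. Let $\mathcal N$ consist of the corresponding numbers $4n$. By Theorem 2 the upper limit is at least $(\Gamma\delta)^{1/2}/(2C^2)$ for almost every key, and $\Gamma$ is arbitrary. □

**Corollary 2.** *Let $\omega(u)=(\ln(1/u))^{-\gamma}$ near zero, where $1/2<\gamma\le1$. For some $Y\in\mathcal Y(\omega)$ the minimal errors of nonadaptive methods are of exact order $n^{-1/2}$, while*
$$e_p(n,Y)=\begin{cases}O\big((n\ln n)^{-1/2}\big)&\text{if }\gamma=1,\\ O\big(n^{-1/2-(1-\gamma)/16}\big)&\text{if }\gamma<1.\end{cases}$$

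*Proof.* Here $\Lambda(n)$ is of order $\ln n$ or $n^{(1-\gamma)/8}$, respectively, and (D) holds. Apply Theorem 2 (i) and the last statement of Theorem 1. Equidistant interpolation attains the order $n^{-1/2}$. □

The class with $\omega(u)=u$ is contained in every class $\mathcal Y(\omega)$. The next result therefore shows that no modulus is good enough for integration.

**Theorem 3.** *There are processes $Y_\zeta$ of the form (1), where $1\le\alpha^2\le3/2$ and $\alpha^2$ has Lipschitz constant at most $2$, such that:*

(i) *For every key, $e_{\rm Int}(n,Y_\zeta)=O(n^{-7/4}(\ln n)^4)$.*

(ii) *For every sequence of methods, almost every key satisfies $\limsup_{n\to\infty}n\cdot e_{\rm Int}(\widehat Y_n,Y_\zeta)>0$.*

**Remark 2.** The methods behind Theorem 2 (i) read many digits of each observation and are not meant for practical use. They show that no weaker condition on the modulus can yield (4). We do not claim that the exponents in Corollary 2 and Theorem 3 are best possible.

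## 5. Proof of Theorem 1

The main step is a comparison with Brownian motion that is uniform over all designs.

**Proposition 1.** *Assume (C), and let $Y\in\mathcal Y(\omega)$ with $1\le\alpha^2\le b$. There is a sequence $\gamma_N\to0$ such that*
$$P(\chi(Y)\in A)\le b^{N/2}\,e^{\gamma_NN}\,P(\chi(\sqrt b\,W)\in A)+\gamma_N$$
*for all designs $\chi$ with $N$ points and all Borel sets $A\subset\mathbb R^N$. For nonadaptive designs, (D) may replace (C).*

We first find a weight that makes the observations dominated by Gaussian ones. We then show, by induction over the observations, that no design is likely to find points where this weight is very small.

In Sections 5.1–5.3 we assume $1\le\alpha^2\le b$ and, after rescaling $\omega$, that $L=1$. Constants $c$ depend only on $\omega$ and $b$.

### 5.1. A change of measure

Here we need only (D). The construction is related to the likelihood ratio for diffusion bridges in Delyon and Hu (2006).

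Put $\Omega(h)=(\int_0^h\omega^2(r)\,dr/r)^{1/2}$, and let $\alpha(s)=\alpha(0)$ for $s<0$. For $0\le u<t\le1$ and $r=t-u$ define
$$\beta(u,t)=\min\Big(b,\ \inf_{s\le u}\big(\alpha^2(s)+\omega(t-s)\big)\Big),\qquad \rho(u,t)=1-\frac{\alpha^2(u)}{\beta(u,t)},$$
$$q(u,t,x)=\frac{\rho(u,t)}{2r}\Big(1-\frac{(x-Y(u))^2}{r\,\beta(u,t)}\Big).$$
The process $\beta(\cdot,t)$ is adapted, continuous, and nonincreasing. By (B),
$$\alpha^2(v)\le\beta(u,t)\le\alpha^2(v)+2\omega(r),\qquad u\le v\le t,$$
and $0\le\rho(u,t)\le\min(1,\omega(r))$. In particular,
$$q(u,t,x)\le\omega(r)/r.\tag{5}$$

**Lemma 1.** *For $0\le s\le v<t$,*
$$E\Big(\Big|\int_s^vq(u,t,Y(t))\,du\Big|\ \Big|\ \mathcal F_s\Big)\le c\cdot\Omega(t-s).$$

*Proof.* Given $\mathcal F_u$, the variables $(Y(t)-Y(u))/\sqrt{\beta(u,t)}$ and $W(t)-W(u)$ have second moments at most $r$. Their difference has second moment at most $4\omega^2(r)\,r$. Hence their squares differ by at most $4\omega(r)\,r$ in mean. Up to an error of conditional mean at most $2\Omega^2(t-s)$, the integral therefore equals
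$$-\int_s^v\frac{\rho(u,t)}{2r^2}\,X(u)\,du,\qquad X(u)=(W(t)-W(u))^2-r.$$
For $u\le u'=t-r'$ we have $E(X(u)X(u')\mid\mathcal F_{u'})=2r'^2$. Thus the conditional second moment of the last integral is at most
$$\int_0^{t-s}\int_0^r\frac{\omega(r)\,\omega(r')}{r^2}\,dr'\,dr\le\Omega^2(t-s).\qquad\square$$

By Lemma 1 the limit
$$G(s,t)=\lim_{v\uparrow t}\int_s^vq(u,t,Y(t))\,du$$
exists in $L_1$, and $E|G(s,t)|\le c\,\Omega(t-s)$. For fixed $s<t$ and $s\le u<t$ put
$$Z(u,x)=(2\pi(t-u))^{-1/2}\exp\Big(-\frac{(x-Y(u))^2}{2(t-u)\beta(u,t)}-\int_s^uq(v,t,x)\,dv\Big).$$

**Lemma 2.** *$Z(\cdot,x)$ is a supermartingale. For $s\le v<t$ and measurable $F\ge0$,*
$$E\big(e^{-G(s,t)}F(Y(t))\mid\mathcal F_v\big)\le\int_{\mathbb R}F(x)\,Z(v,x)\,dx.$$

*Proof.* In Itô's formula for $Z$ the $du$-terms cancel by the definition of $q$. The $d\beta$-term is nonpositive, since $\beta$ is nonincreasing. Hence $Z$ is a nonnegative local supermartingale, and thus a supermartingale.

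We may assume that $F$ is bounded and continuous. Let $\varphi$ be the standard normal density. Use the supermartingale property at time $t-h$, substitute $x=x_h=Y(t-h)+\sqrt h\,y$, and note that $\beta\ge1$. This gives
$$\int F(x)Z(v,x)\,dx\ge\int E\Big(F(x_h)\exp\Big(-\int_s^{t-h}q(u,t,x_h)\,du\Big)\Bigm|\mathcal F_v\Big)\,\varphi(y)\,dy.$$
By the Cauchy–Schwarz inequality,
$$\int_s^{t-h}E|q(u,t,x_h)-q(u,t,Y(t))|\,du\le c\,(1+y^2)\int_h^1\omega(r)\,h^{1/2}r^{-3/2}\,dr,$$
which tends to zero with $h$. For fixed $y$, the variable in the conditional expectation therefore converges in probability to $F(Y(t))e^{-G(s,t)}$. Apply Fatou's lemma. □

Let $T\subset[0,1]$ be finite, and let $Y_T$ be the vector of values of $Y$ on $T$. A *gap* is a pair $s<t$ of consecutive points of $T\cup\{0\}$. Let $G(T)$ be the sum of $G(s,t)$ over all gaps.

The function $Z(s,\cdot)$ is at most $\sqrt b$ times the normal density with mean $Y(s)$ and variance $b(t-s)$. Applying Lemma 2 to the gaps from right to left, we get for $\#T\le N$ and $F\ge0$
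$$E\big(e^{-G(T)}F(Y_T)\big)\le b^{N/2}\,EF(\sqrt b\,W_T).\tag{6}$$

At most $\sqrt N$ gaps are longer than $N^{-1/2}$. Hence $E|G(T)|\le c\,(\sqrt N+N\,\Omega(N^{-1/2}))=o(N)$. Together with (6) and Markov's inequality, this proves Proposition 1 for nonadaptive designs.

### 5.2. Regular points

From now on assume (C), and let $N$ be sufficiently large. Let $m_0$ be the least integer with $h_{m_0-3}\le1/N$. Put
$$H(\tau)=\big\{|Y(s)-Y(t)|\le N|s-t|^{1/3}\text{ for all }s,t\le\tau\big\},\qquad H=H(1).$$
Then $P(H)\to1$ by Kolmogorov's criterion. For $t\ge h_m$ let
$$S_m(t)=\int_{h_{m+1}}^{h_m}q(t-r,t,Y(t))\,dr.$$

Consider points $t_0=0,t_1,\dots,t_j$, listed in the order of observation. Let $d_i$ be the distance from $t_i$ to $\{t_0,\dots,t_{i-1}\}$. We call $t_i$ *regular* if
$$S_m(t_i)\le2^{-m}\quad\text{for all }m\ge m_0\text{ with }h_{m-1}<d_i.$$

**Lemma 3.** *There is a sequence $\gamma_N'\to0$ with the following property. For $j\le N$ and fixed $t_1,\dots,t_j$, we have $G(\{t_1,\dots,t_j\})\le\gamma_N'N$ almost surely on the event that $H$ occurs and all these points are regular.*

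*Proof.* We first show that on $H$, for $m\ge m_0$ and $t,t'\ge h_m$,
$$|t-t'|\le Nh_{m+3}\quad\Longrightarrow\quad|S_m(t)-S_m(t')|\le2^{-m}.\tag{7}$$
Put $d=|t-t'|$. When $t$ is replaced by $t'$, the values $\beta(t-r,t)$ and $\rho(t-r,t)$ change by at most $2\omega(d)$. The increment $Y(t)-Y(t-r)$ is bounded by $N$ and changes by at most $2Nd^{1/3}$. Since $d\le h_{m+3}^{1/2}$, estimate (2) gives $\omega(d)\le2h_{m+2}$. The difference in (7) is thus at most
$$c\,N^2h_{m+1}^{-2}\,\big(\omega(d)+d^{1/3}\big)\le c\,h_{m+1}^{-4}\,h_{m+2}\le2^{-m}.$$

Now split every $G(s,t)$ according to $r=t-u$, and call $[h_{m+1},h_m]$ *level* $m$. By (5), any part of level $m$ contributes at most $\theta_m$. Put $\theta=\sup_{m\ge m_0-5}\theta_m$.

Values $r>N^{-1/2}$ occur in at most $\sqrt N$ gaps and contribute at most $\omega(1)\sqrt N\ln N$ in total. Since $h_{m_0-5}>1/\ln N\ge N^{-1/2}$, the range $h_{m_0}\le r\le N^{-1/2}$ contributes at most $5\theta$ per gap. Each gap has at most one level $m\ge m_0$ with $h_{m+1}<t-s<h_m$, which adds at most $\theta$.

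It remains to sum $S_m(t)$ over all gaps $(s,t)$ and all $m\ge m_0$ with $h_m\le t-s$. Start at $t$, and move to a nearest earlier point as long as the current point $t_i$ has $d_i\le h_{m+3}$. We arrive at a point $t_i$ with
$$d_i>h_{m+3},\qquad|t-t_i|\le Nh_{m+3}<h_m/2.$$
Here $i\ge1$, because $t\ge h_m$.

If $d_i>h_{m-1}$, then $S_m(t)\le2^{1-m}$ by regularity and (7). Otherwise $h_{m+3}<d_i\le h_{m-1}$, and we use $S_m(t)\le\theta$. For each $i$ this case occurs for at most four values of $m$. For each pair $(i,m)$ it occurs for at most one gap, since right endpoints of gaps of length at least $h_m$ are at least $h_m$ apart. Altogether,
$$G(\{t_1,\dots,t_j\})\le\omega(1)\sqrt N\ln N+10\,\theta N+2^{2-m_0}N,$$
and this is $o(N)$ by (C). □

**Lemma 4.** *Let $m\ge m_0$ and $\#T\le N$. Let $\tau$ have distance greater than $h_{m-1}$ from $T\cup\{0\}$, and put $A_m=\{S_m(\tau)>2^{-m}\}$. Then, for $F\ge0$,*
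$$E\big(e^{-G(T)}F(Y_T)\,1_{A_m\cap H}\big)\le c\,2^mh_{m-1}^{1/2}\cdot b^{N/2}\,EF(\sqrt b\,W_T).$$

*Proof.* By (2) we have $\Omega^2(h_m)\le h_{m-1}$. Lemma 1 therefore yields
$$P(A_m\mid\mathcal F_{\tau-h_m})\le p_m:=c\,2^mh_{m-1}^{1/2}.$$
If $\tau$ lies to the right of $T$, the claim follows from (6).

Otherwise $s<\tau<t$ for a gap $(s,t)$. We may assume that $F$ vanishes unless all its arguments lie in $[-N,N]$, and then replace $H$ by $H(\tau)$. Put $r=t-\tau>h_{m-1}$. Since $\beta(\cdot,t)$ is nonincreasing, we have on $H(\tau)$, for $|x|\le N$,
$$\ln\frac{Z(\tau,x)}{Z(\tau-h_m,x)}\le\frac{h_m}{2r}+\frac{2N^2h_m^{1/3}}{r}+\frac{2N^2h_m}{r^2}\le\frac{5\,h_m^{1/3}}{h_{m-1}^4}\le\ln2.$$
Hence
$$E\big(Z(\tau,x)\,1_{A_m\cap H(\tau)}\mid\mathcal F_s\big)\le2p_m\,Z(s,x).$$
Now argue as for (6). In the gap $(s,t)$, use Lemma 2 with $v=\tau$, followed by the last estimate. □

### 5.3. Proof of Proposition 1

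First suppose that the mappings $\chi_i$ take finitely many values. Let $R_j$ be the event that the first $j$ points of the design are regular.

For each possible value $(T,\tau)$ of $((t_1,\dots,t_{j-1}),t_j)$, let $F_{T,\tau}$ be the indicator of the data $(y_1,\dots,y_{j-1})$ that lead to this value. Then
$$\sum_{T,\tau}EF_{T,\tau}(\sqrt b\,W_T)=1.$$
Lemmas 3 and 4, summed over $(T,\tau)$ and $m$, give
$$P(H\cap R_{j-1}\setminus R_j)\le c\,e^{\gamma_N'N}\,b^{N/2}\sum_{m\ge m_0}2^mh_{m-1}^{1/2}.$$
The series is at most $c\,h_{m_0-1}^{1/4}\le c\exp(-e^N/4)$. Summing over $j\le N$, we see that $P(H\cap R_N)\to1$ uniformly in $\chi$. In the same way, Lemma 3 and (6) give
$$P(\{\chi(Y)\in A\}\cap H\cap R_N)\le e^{\gamma_N'N}\,b^{N/2}\,P(\chi(\sqrt b\,W)\in A).$$
This proves the proposition for such designs, with $\gamma_N$ independent of $\chi$.

Now let $\chi$ be arbitrary. By the theorems of Lusin and Tietze, we can replace the $\chi_i$ by continuous mappings so that $\chi(Y)$ and $\chi(\sqrt b\,W)$ change only with arbitrarily small probability. If continuous mappings are rounded to finer and finer grids, then the data converge for every continuous path. Hence
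$$EF(\chi(Y))\le b^{N/2}e^{\gamma_NN}\,EF(\chi(\sqrt b\,W))+\gamma_N$$
for all continuous $F:\mathbb R^N\to[0,1]$. By approximation in $L_1$ with respect to the sum of the two laws, the same holds for $F=1_A$. □

### 5.4. Lower bounds for reconstruction

We return to general constants $a,b,L$. The next lemma is a truncated form of the classical Gaussian lower bound.

**Lemma 5.** *For every $\eta>0$ there is $M\ge1$ with the following property. Let $\sigma$ be a deterministic positive Lipschitz function with $a\le\sigma^2\le3b$, and let $X(t)=\int_0^t\sigma\,dW$. Let $v_T(t)$ be the conditional variance of $X(t)$ given $X_T$. If $N$ is sufficiently large, depending on $\sigma$ and $\eta$, then for all $T$ with $\#T\le N$,*
$$\int_0^1E\min\big(M,(Nv_T(t))^{p/2}|\xi|^p\big)\,dt\ge\kappa\,\|\sigma\|_\lambda^p-\eta.$$

*Proof.* Put
$$\Phi_M(y)=\int_0^1E\min\big(M,(yu(1-u))^{p/2}|\xi|^p\big)\,du,\qquad\Psi_M(z)=\inf_{y>0}\big(\Phi_M(y)+z/y\big).$$
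The functions $\Phi_M$ are nondecreasing and converge locally uniformly to $\kappa y^{p/2}$ as $M\to\infty$. Therefore $\Psi_M$ converges, uniformly on compact subsets of $]0,\infty[$, to
$$\Psi(z)=(1+p/2)\,\kappa\,\big(2z/(p\kappa)\big)^{p/(p+2)}.$$
Let $\mu=(p/2)\,\kappa\,\|\sigma\|_\lambda^p$. Choose $M$ such that $\Psi_M\ge\Psi-\eta/2$ on a compact interval that contains the values of $\mu\sigma^2$ for all admissible $\sigma$.

Add the multiples of $1/\lceil\sqrt N\,\rceil$ to $T$, which only decreases $v_T$. Consider a gap of length $x/N$, and let $\sigma_*$ be the minimum of $\sigma$ there. At relative position $u$ in the gap we have $Nv_T\ge\sigma_*^2x\,u(1-u)$. The gap therefore contributes at least
$$\frac xN\,\Phi_M(\sigma_*^2x)\ge\frac xN\,\Psi_M(\mu\sigma_*^2)-\frac\mu N.$$
The sum over all gaps is at least $\int_0^1\Psi(\mu\sigma^2)\,dt-\mu-\eta/2-o(1)$. Finally, $\int_0^1\Psi(\mu\sigma^2)\,dt-\mu=\kappa\|\sigma\|_\lambda^p$. □

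*Proof of* (4). Fix $0<\eta<1$, take $M$ from Lemma 5, and put $\varepsilon=\eta^3/M^2$. By the Arzelà–Ascoli theorem there are finitely many functions $\sigma$ as in Lemma 5 such that every realization of $\alpha$ satisfies
$$e^{-\varepsilon}\sigma^2\le\alpha^2\le\sigma^2\tag{8}$$
for one of them. Truncating $\alpha^2$ at these two bounds gives another process in $\mathcal Y(\omega)$, which agrees with $Y$ almost surely on the event (8). We may thus assume that (8) always holds for one function $\sigma$.

Let $k=\lceil\eta n\rceil$ and $N=n+k\le2n$. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, and independent of everything else. Put
$$\Theta(Y)=\frac1k\sum_{i=1}^k\min\big(M,\,N^{p/2}|Y(U_i)-\widehat Y_n(U_i)|^p\big).$$
Given the $U_i$, this is a function of $N$ observations. These are nonadaptive if $\widehat Y_n$ is.

Apply the same rule to the Gaussian process $X=\int\sigma\,dW$. Given the first $n+i-1$ observations, $X(t)$ is normal with variance $v_T(t)$, where $T$ is the set of points visited. A shift does not increase the probability of a symmetric interval under a centered normal law. By Lemma 5, the $i$-th term of $\Theta(X)$ therefore has conditional mean at least $\kappa\|\sigma\|_\lambda^p-\eta$. The Azuma–Hoeffding inequality gives
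$$P\big(\Theta(X)\le\kappa\|\sigma\|_\lambda^p-2\eta\big)\le\exp(-2k\eta^2/M^2)\le e^{-2\varepsilon n}.$$

Change time by the bi-Lipschitz map $t\mapsto\int_0^t\sigma^2/\int_0^1\sigma^2$, and multiply both processes by $e^{\varepsilon/2}/\|\sigma\|_2$. Then $Y$ satisfies the assumptions of Proposition 1 with upper bound $e^\varepsilon$, and $X$ becomes $e^{\varepsilon/2}$ times a Brownian motion. Applying the proposition for fixed $U_i$ and integrating, we obtain
$$P\big(\Theta(Y)\le\kappa\|\sigma\|_\lambda^p-2\eta\big)\le e^{\varepsilon n+o(n)}\,e^{-2\varepsilon n}+o(1)\to0.$$

By Chebyshev's inequality, conditionally on $Y$, we have $\Theta(Y)\le N^{p/2}\|Y-\widehat Y_n\|_p^p+\eta$ with probability tending to one. Since $\sigma\ge\alpha$, it follows that
$$P\big(N^{p/2}\,\|Y-\widehat Y_n\|_p^p\ge\kappa\|\alpha\|_\lambda^p-3\eta\big)\to1.$$
As $N/n\to1+\eta$, $\alpha$ is bounded, and $\eta$ is arbitrary, this proves (4). □

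### 5.5. Upper bounds for reconstruction

*Proof of* (3). For a fixed interval $[s,s+d]$ let $\overline Y$ be the linear interpolation of $Y$ at the endpoints. Consider the variables
$$d^{-1}(Y(s+d)-Y(s))^2,\qquad d^{-1-p/2}\int_s^{s+d}|Y-\overline Y|^p\,dt.$$
By the Burkholder–Davis–Gundy inequality their moments of every order are bounded uniformly in $s$ and $d$. Freezing $\alpha$ at $s$ shows that their conditional means given $\mathcal F_s$ are $\alpha^2(s)+O(\omega(d))$ and $\kappa\alpha^p(s)+O(\omega(d))$.

For fixed $j\le k$ and $r\le n$, divide $I_j$ into $kr$ equal intervals, and average either variable over them. By Burkholder's inequality, the average differs from the average of the conditional means by more than $k^{-1/4}$ with a probability that decays faster than any power of $n$. The same is true for the union of these events over all $j$ and $r$.

Outside this union we have, uniformly in $j$ and in the realization,
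$$\widehat\alpha_j\approx\alpha(j/k),\qquad k^2r_j\approx\frac{n\,\alpha^\lambda(j/k)}{\|\alpha\|_\lambda^\lambda},\qquad\int_{I_j}|Y-\widehat Y_n^*|^p\,dt\approx\frac{\kappa\,\alpha^p(j/k)}{k\,(k^2r_j)^{p/2}}.$$
Since $p-\lambda p/2=\lambda$, summation gives $n^{p/2}\|Y-\widehat Y_n^*\|_p^p\approx\kappa\|\alpha\|_\lambda^p$. On the exceptional event use $\|Y-\widehat Y_n^*\|_p\le2\|Y\|_\infty$. □

## 6. Proofs of Theorems 2 and 3

In both examples the process writes a description of its own past into its future. Constants $c$ now depend at most on $p$. A sequence is *negligible* if it decays faster than any power of $n$.

### 6.1. Preliminary constructions

The *tent* of height $w\in\mathbb R$ on an interval $I$ is the piecewise linear function that vanishes at the endpoints and outside $I$ and equals $w$ at the midpoint. We always take $\alpha^2-1$ to be a sum of tents on nonoverlapping intervals, with finitely many tents before any time $t<1$. Each tent is determined by the path up to its left endpoint. This defines $\alpha$ and $Y$ recursively from $W$.

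If all tents satisfy $|w|\le\min(1/2,L'\omega(|I|))$, then $1/2\le\alpha^2\le3/2$. Moreover (B) holds with $L=4L'$, by concavity of $\omega$.

We use the following standard fact. If $\int_s^t\alpha^2$ is $\mathcal F_s$-measurable, then, given $\mathcal F_s$, the increment $Y(t)-Y(s)$ is centered normal with this variance.

A *word* is a finite sequence of bits. Suppose that a word of length $B$ is known at the left endpoint of an interval of length $h\le1/2$. To *write* the word there, divide the interval into $B$ parts of length $d=h/B$. Put a tent of height $d$ on the $i$-th part if the $i$-th bit is one. These tents have slopes $\pm2$, and $d\le\omega(d)/\omega(1)$.

**Lemma 6.** *A written word can be recovered from $n\ge4B$ nonadaptive observations with error probability at most $2B\exp(-c\,nh^2/B^3)$.*

*Proof.* Observe at least $n/(2B)$ equally long increments that fill each part. Given the word, they are independent and normal. The sum of their squares has mean $d$ or $d+d^2/2$, according to the bit. Compare this sum with $d+d^2/4$ and apply Bernstein's inequality. □

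### 6.2. Replacing a word by a shorter address

Next we steer the process so that, at one time from a short list, its value spells a given word. The position in the list will need fewer bits than the word itself.

Increasing the variance far from a target in order to favor that target is a known device, see McNamara (1985) and Gurel-Gurevich, Peres, and Zeitouni (2014). We apply it simultaneously along all branches of a tree and use the second moment method.

**Lemma 7.** *There are absolute constants $c_1,\pi_1\in\,]0,1[$ with the following property. Let $I$ be an interval with left endpoint $u_0$ and length $\ell_0$. Put $\ell_k=16^{-k}\ell_0$, and let $0\le w_k\le1/2$. Suppose that a word of length $B$ is known at time $u_0$. Let $K=\lceil B/2\rceil$, and let $g$ be an integer with*
$$0\le g<B,\qquad g\le c_1\sum_{k=1}^{K-1}w_k.$$
*Then $\alpha$ can be defined on $I$, using tents of heights $\pm w_k$ on intervals of length $\ell_{k+1}$, such that the following event has probability at least $\pi_1$ given $\mathcal F_{u_0}$. At the end of $I$ an address of $B+3-g$ bits is known. From $B$ and this address, a fixed rule recovers the word by two observations of $Y$.*

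*Proof.* We work conditionally on $\mathcal F_{u_0}$. Identify the word with an integer $0\le i<4^K$, and put
$$\delta=\sqrt{\ell_K},\qquad x=Y(u_0)+2\delta i,\qquad J=\lceil(2K-g)/3\rceil.$$
Then $1\le J\le K$ and
$$1\le8^J\,2^g\,4^{-K}\le4,\qquad3J\le B+3-g.\tag{9}$$

*The tree.* The interval $I$ is the node of depth zero. A node of depth $k<K$ is cut into 16 equal parts. Its children are the parts $2,\dots,9$ if $k<J$, and part 2 alone if $k\ge J$. There are $8^J$ leaves, of depth $K$.

A node of depth $k<K$ with left endpoint $u$ is *active* if $|Y(u)-x|\ge2\sqrt{\ell_k}$. An active node carries a tent of height $w_k$ on its first part and a tent of height $-w_k$ on its last part. There are no other tents. Thus the integral of $\alpha^2$ over any node equals the length of the node.

Identify a leaf with its right endpoint $t$, and call it a *hit* if $|Y(t)-x|<\delta$. In that case $i$ is the integer nearest to $(Y(t)-Y(u_0))/(2\delta)$. By (9), the number of the first hit can serve as the address. It remains to show that a hit exists with probability at least $\pi_1$.

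*One branch.* Fix a leaf $t$. Let $u_k$ be the left endpoint of its ancestor of depth $k$, and put $r_k=t-u_k$ and $z_k=Y(u_k)-x$. Then
$$\ell_k/16\le r_k\le\ell_k,\qquad r_k-r_{k+1}\ge r_{k+1},\qquad r_K=\delta^2.$$
Let $\Delta_k=w_k\ell_k/32$ if this ancestor is active, and $\Delta_k=0$ otherwise. Given $\mathcal F_{u_k}$, the increment $z_{k+1}-z_k$ is centered normal with variance $r_k-r_{k+1}+\Delta_k$.

Let $\varphi_r$ be the centered normal density with variance $r$, and put
$$Q_k=\frac{\varphi_{r_k+\Delta_k}(z_k)}{\varphi_{r_k}(z_k)},\qquad\Pi_k=Q_0\cdots Q_{k-1},\qquad M_k=\frac{\varphi_{r_k}(z_k)}{\Pi_k}.$$
Then $(M_k)$ is a martingale. At an inactive node $Q_k=1$. At an active node we have $z_k^2\ge4r_k$ and $y=\Delta_k/r_k\in[w_k/32,1]$, so that
$$\ln Q_k=-\frac{\ln(1+y)}2+\frac{z_k^2\,y}{2r_k(1+y)}\ge\frac y2\ge\frac{w_k}{64}.$$

Let $\widetilde P$ have density $M_K/M_0$. Under $\widetilde P$ and given $\mathcal F_{u_k}$, the variable $z_{k+1}$ has density proportional to
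$$\varphi_{r_k-r_{k+1}+\Delta_k}(z-z_k)\,\varphi_{r_{k+1}}(z).$$
This is a normal law with variance at least $r_{k+1}/2\ge\ell_{k+1}/32$. Hence each ancestor of depth $1,\dots,K-1$ is active with $\widetilde P$-probability at least $\pi_0=P(|\xi|\ge2\sqrt{32})$.

Put $V=\sum_{k=1}^{K-1}w_k$. The part of this sum that belongs to active ancestors is at most $V$ and has $\widetilde P$-mean at least $\pi_0V$. It is therefore at least $\pi_0V/2$ with $\widetilde P$-probability at least $\pi_0/2$. With $c_1=\pi_0/128$ we obtain
$$\widetilde P(\Pi_K\ge2^g)\ge\pi_0/2.\tag{10}$$

*All branches.* Given $\mathcal F_{u_K}$, the leaf is a hit with probability
$$\psi(z_K)=\int_{-\delta}^\delta\varphi_{\delta^2}(z_K-y)\,dy\ge2e^{-1/2}\,\delta\,\varphi_{\delta^2}(z_K)\ge\delta\,\varphi_{\delta^2}(z_K).$$
Hence
$$X_t=1_{\{t\text{ is a hit}\}}\cdot\frac{\delta\,\varphi_{\delta^2}(z_K)}{\psi(z_K)}\cdot\min(1,2^g/\Pi_K)$$
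takes values in $[0,1]$, and $E(X_t\mid\mathcal F_{u_K})=\delta M_K\min(\Pi_K,2^g)$.

Since $|z_0|\le2\sqrt{\ell_0}$, we have $M_0\ge c/\sqrt{\ell_0}$. Moreover $M_j\le2/\sqrt{\ell_j}$. Together with (10) this yields
$$EX_t\ge c\,2^g4^{-K},\qquad E(X_t\mid\mathcal F_{u_j})\le2^{g+1}4^{j-K}.$$

Let $X=\sum_tX_t$. Then $EX\ge c$ by (9). Suppose that the ancestors of two leaves $t<t'$ first differ at depth $j\le J$. Then $X_t$ is known at the left endpoint of the ancestor of $t'$ of depth $j$. For given $t$ and $j$ there are at most $8^{J-j+1}$ such leaves $t'$. By (9),
$$EX^2\le EX\cdot\Big(1+2\sum_{j=1}^J8^{J-j+1}\,2^{g+1}\,4^{j-K}\Big)\le129\,EX.$$
Thus $P(X>0)\ge(EX)^2/EX^2\ge c/129$, and all constants in this proof are absolute. □

### 6.3. The example for reconstruction

*Proof of Theorem 2.* Let $n=2^\nu$ and $s_\nu=1-n^{-1/8}$. We define $\alpha$ on each window $[s_\nu,s_{\nu+1}]$ with $\nu\ge\nu_0$, where $\nu_0\ge8$ is large, depending on $\omega$ and $\Gamma$. Before the first window we put $\alpha=1$. In particular, $\alpha=1$ on $[0,1/2]$.

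Divide the first half of the window into $n$ equal cells. Their length $\ell_0$ is of order $n^{-9/8}$. We use Lemma 7 with $w_k=\Gamma\omega(\ell_{k+1})\le1/2$. If $B>n^{1/8}$, then $\ell_{K+1}\le\exp(-n^{1/8})$. Also $\ell_2\ge n^{-2}$. Hence
$$\sum_{k=1}^{K-1}w_k\ge\frac{\Gamma}{\ln16}\int_{\ell_{K+1}}^{\ell_2}\omega(u)\,du/u\ge\Gamma\Lambda(n)/3.$$
Put $g=\lfloor c_1\Gamma\Lambda(n)/3\rfloor$. Since $\Lambda(n)\le\omega(n^{-2})\,n^{1/8}$, we have $g\le n^{1/8}$. Thus Lemma 7 applies to every word of length $B>n^{1/8}$.

If $g\le16/\pi_1$, put $\alpha=1$ on the window. In this case equidistant interpolation proves (i). Otherwise let $m=\lfloor\pi_1gn/20\rfloor$ and proceed as follows.

*Description of the past.* Consider the integers $y_i=\lfloor\sqrt m\,Y(is_\nu/m)\rfloor$, $0\le i\le m$. Encode each difference $y_i-y_{i-1}$ by a sign bit, its absolute value in unary, and a stop bit. The total length is at most
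$$3m+\sqrt m\,\sum_{i=1}^m\big|Y(is_\nu/m)-Y((i-1)s_\nu/m)\big|.$$
Each absolute increment has conditional mean at most $(3/(2m))^{1/2}$. By Burkholder's inequality the length exceeds $5m$ with negligible probability.

Pad or cut the word to length $5m$. Then add to it, modulo two, the next $5m$ unused bits of the key. This is the one-time pad, see Shannon (1949).

*Compression.* Go through the cells from left to right, as long as the current word has length $B>n^{1/8}$, and apply Lemma 7 in each cell. In case of success the new word is the bit 1 followed by the address, and it has length $B+4-g$. In case of failure the new word is the bit 0 followed by the old word. In both cases the new word determines $B$, and the old word can be recovered from it by at most two observations.

Count unused cells as successes. By the Azuma–Hoeffding inequality there are at least $\pi_1n/2$ successes, except with negligible probability. On this event the length drops to at most $n^{1/8}$ within the $n$ cells. Otherwise all cells would be used, and the final length would be at most
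$$5m+4n-\pi_1gn/2<0.$$

In the second half of the window write the final word, its length, and the number of cells used, padded to $\lfloor2n^{1/8}\rfloor$ bits. If the compression has not finished, write zeros. This completes the definition of $Y_\zeta\in\mathcal Y(\omega)$.

*Proof of* (i). The method first reads the written word with $n$ observations. By Lemma 6 the error probability is at most $4n^{1/8}\exp(-cn^{3/8})$. It then goes through the cells from right to left and undoes the compression with at most $2n$ observations. Using the key it obtains the $y_i$, except with negligible probability. If decoding does not yield a valid word of length $5m$, it takes $y_i=0$.

Finally the method observes $Y$ at $n$ equidistant points of $[s_\nu,1]$, including the endpoints. It interpolates these values and the values $y_i/\sqrt m$, $i<m$, piecewise linearly.

The output is always bounded by $5\sqrt m+\|Y\|_\infty$, so the exceptional events contribute a negligible error. Interpolation with mesh $d$ has pointwise error at most $c\,d^{1/2}$ in $p$-th mean. Since $g\le n^{1/8}$, we get for large $n$
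$$e_p(4n,Y_\zeta)\le c\,\big(m^{-1/2}+n^{-9/16}\big)\le c\,(gn)^{-1/2}.$$

*Proof of* (ii). Choose the key at random, independently of $W$. Given $W$ and the earlier encrypted words, each encrypted word is uniformly distributed. Hence the sequence of encrypted words is independent of $W$.

The increments of $Y$ after time $1/2$ are functions of these words and of the increments of $W$ after time $1/2$. They are therefore independent of $Y$ on $[0,1/2]$, where $Y$ is a Brownian motion. Given these increments, any method with $n$ points becomes a method with at most $n+1$ points for this Brownian motion.

Since (4) holds for every sequence of methods, it holds uniformly over all methods. Thus, for some $c>0$,
$$\int P\big(n^{1/2}\,\|Y_\zeta-\widehat Y_n\|_p\le c\big)\,d\zeta\to0.$$
By Fatou's lemma the lower limit of the integrand along $\mathcal N$ is zero for almost every key. This implies (ii). □

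### 6.4. The example for integration

An integral can be described with very few bits, so no compression is needed.

*Proof of Theorem 3.* For $\nu\ge1$ put $h=2^{-\nu}$ and $V_\nu=\int_0^{1-2h}Y(t)\,dt$. If $|V_\nu|<2^\nu$, form the binary expansion of $\lfloor16^\nu(V_\nu+2^\nu)\rfloor$ with $6\nu$ digits. Otherwise take $6\nu$ zeros. Add the next $6\nu$ bits of the key modulo two, and write the result in $[1-2h,1-h]$. Then $1\le\alpha^2\le3/2$, and $\alpha^2$ has Lipschitz constant at most 2.

Given $n$, take the largest $\nu$ with $\nu^54^\nu\le n$, and read the $\nu$-th word with $\lfloor n/2\rfloor$ observations. By Lemma 6 the error probability is at most $12\nu\exp(-c\nu^2)$. This is negligible, and so is $P(|V_\nu|\ge2^\nu)$. The decoded value is bounded by $4^\nu$. Hence it approximates $V_\nu$ with error $O(h^4)$ in quadratic mean.

On $[1-2h,1]$ use the trapezoidal rule with $\lfloor n/2\rfloor$ equidistant points. Its error has the form $\int_{1-2h}^1f\,dY$ with deterministic $|f|\le ch/n$, and is thus $O(h^{3/2}/n)$ in quadratic mean. Since $h$ is of order $n^{-1/2}(\ln n)^{5/2}$, statement (i) follows.

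For (ii) choose the key at random. As before, the written words are independent of $W$, and hence so is $\alpha$. Given $\alpha$, the process $Y$ is Gaussian, and it is distributed as the sum of a Brownian motion and an independent process.

Given also $n$ adaptive observations, the integral of $Y$ is therefore normal, with variance at least that for a Brownian motion observed at the same points. After adding the point 1, the latter variance equals $\sum d^3/12$, summed over at most $n+1$ gap lengths $d$. It is thus at least $1/(12(n+1)^2)$. Consequently, for every $x>0$ and every $n$,
$$\int P\Big(n\,\Big|\int_0^1Y_\zeta(t)\,dt-\widehat Y_n\Big|\le x\Big)\,d\zeta\le c\,x.$$
For keys with $n\,e_{\rm Int}(\widehat Y_n,Y_\zeta)\to0$ the integrand tends to one. These keys form a set of measure at most $cx$ for every $x>0$, and hence a null set. □
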